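\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[Least squares rates for a sparsely observed L\'evy-driven SDE]{Least Squares Estimation for a Sparsely Observed SDE with L\'evy Noise: A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jha, Dhar and Panda state almost sure uniform rates for estimating the drift, diffusion and jump coefficients of a linear SDE from $n$ sparsely and noisily observed paths. We derive these rates from one elementary lemma, which covers the mean and the second moment, every polynomial degree and every sampling frequency. The printed statement needs two corrections: the bandwidths must be bounded below, and second moments cannot separate diffusion from jumps. The same lemma yields a separating estimator, which attains the stated rate where the jump coefficient does not vanish. Counterexamples show that the uncorrected statement is false.
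\end{abstract}

\maketitle

\section{Introduction}

Stochastic differential equations (SDEs) with L\'evy noise describe quantities that fluctuate continuously and also jump \cite{App}. In longitudinal studies one sees many independent paths, each at only a few times and with measurement error. The coefficients must then be recovered by pooling the paths, as in functional data analysis \cite{YMW}. This article gives a short proof of the resulting rates of convergence.

\subsection{The stochastic model}
Consider
\begin{equation}\label{sde}
dX(t)=\mu(t)X(t)\,dt+\sigma(t)\,dW(t)+\int_{|y|\le1}\xi(t)\,\tilde\eta(dt,dy),\qquad t\in[0,1].
\end{equation}
Here $W$ is a Brownian motion, $\tilde\eta$ is a compensated Poisson random measure with L\'evy measure $\nu$, and $W,\tilde\eta,X(0)$ are independent. The coefficients are deterministic and of class $C^d$. Put
\[
\lambda=\nu(\{|y|\le1\}),\qquad q=\sigma^2+\lambda\xi^2,\qquad \ell=\frac{\log n}{n}.
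\]
Each of $n$ paths is observed at $r=r(n)\ge2$ random times. Jha, Dhar and Panda \cite{JDP} fit local polynomials of degree $d$ to the observations and to their pairwise products, with bandwidths $h_m$ and $h_G$. Let
\[
\mathcal B_n=\Big[\ell\Big(1+\frac1{rh_m}\Big)\Big]^{1/2}+h_m^{d+1},\qquad
\mathcal Q_n=\Big[\ell\Big(1+\frac1{rh_G}+\frac1{r^2h_G^2}\Big)\Big]^{1/2}+h_G^{d+1}.
\]
Their Theorem~5.2 gives these as almost sure uniform rates for the two fits. Their main result, Theorem~5.3, gives the rate $\mathcal B_n/h_m$ for $\mu$, and the rate
\[
\mathcal R_n=\mathcal B_n/h_m+\mathcal Q_n/h_G
\]
for $\sigma^2$ and $\xi^2$ on $[0,1-\varepsilon]$.

The closest earlier work is that of Mohammadi, Santoro and Panaretos \cite{MSP}, who introduced the method and these rates for $\xi=0$. The difficult part is the uniform analysis of the fits. Li and Hsing \cite{LH} and Zhang and Wang \cite{ZW} carry it out for local linear fits, treating the mean and the covariance separately. Mohammadi and Panaretos \cite{MP} pass to the triangle $s\le t$, as rough paths require. They invert the normal equations explicitly, expand the response into five terms, split the stochastic terms over four regions, and apply Fourier inversion to the kernel. Section~6 of \cite{JDP} follows that route, with $d=1$ for the second moment and $d=2$ for the mean. For local constant fits, Zhou, Wei and Yao \cite{ZWY} use a double truncation to obtain bounds in expectation that allow smaller bandwidths in dense designs. Im and Jeon \cite{IJ} obtain related bounds in probability.

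\subsection{Novelties and technical challenges}\label{nov}
Our analysis of the fits has three steps.
\begin{itemize}
\item \emph{One envelope per path.} A single variable, independent of $n$ and $r$, controls a path together with all its errors. We truncate whole paths, and eventually none is discarded.
\item \emph{One exponential moment.} Cauchy--Schwarz reduces the contribution of a path to a window to a binomial count. One estimate then gives both the variance and the tail bound. We do not expand the response, enumerate covariances between pairs of observations, or quote a concentration inequality.
\item \emph{One linear system.} Convexity bounds the design matrix below at all points, including the diagonal and the corners. No inverse is computed, so every $d$ is handled at once.
\end{itemize}
Several devices are borrowed. Truncation that is eventually inactive is used by Mack and Silverman \cite{MS}. The passage from boxes to kernels of bounded variation follows \cite{HJS,LH}. Nested windows are used to bound a design matrix in \cite{BKO}. Characteristic functions of increments separate volatility from jumps in \cite{Bull,JT}.

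\medskip\noindent\textbf{Technical challenges.}
Theorem~5.3 of \cite{JDP} is false as printed, so we prove a corrected form with the same rates.
\begin{itemize}
\item It places no condition on the bandwidths. Without one, even the drift rate fails (Proposition~\ref{ex1}). We impose a condition that does not involve $r$.
\item The equations defining $\wh\sigma_T^2$ and $\wh\xi^2$ in \cite[Section~4.1]{JDP} are rearrangements of each other. They determine only $\wh\sigma_T^2+\lambda\wh\xi^2$. We prove the stated rate for this sum on all of $[0,1]$.
\item We then select a solution for which $\wh\sigma^2$ and $\wh\xi^2$ each have the stated rate away from the zeros of $\xi$. For $d\ge5$, no estimator has that rate without such a restriction (Proposition~\ref{ex2}). Our selection uses $\E|X(0)|^{d+1}<\infty$. This follows from the hypotheses of \cite{JDP} when $d\le3$. For $d\ge4$ it is an extra assumption, which we have not shown to be necessary.
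\end{itemize}

\subsection{Organization of the article}
Section~2 lists the assumptions, Section~3 identifies the coefficients, and Section~4 defines the estimators. Section~5 deduces the main result from a smoothing theorem, which is proved in Section~6. The two counterexamples form a supplement and are not used in the proofs.

\section{Mathematical Framework and Preliminaries}

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

\medskip\noindent\textbf{(A1)} $\mu,\sigma,\xi\in C^d([0,1])$ for an integer $d\ge1$.

\smallskip\noindent\textbf{(A2)} $0<\lambda<\infty$. As in \cite{JDP}, $\lambda$ is known.

\subsection{Standard tools}
Let $\Pi$ be the Poisson process of rate $\lambda$ that counts the jumps in \eqref{sde}, and let $a(t)=\exp\int_0^t\mu$. Variation of constants gives
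\begin{equation}\label{sol}
X(t)=a(t)\big(X(0)+V(t)\big),\qquad
V(t)=\int_0^t\frac{\sigma}{a}\,dW+\int_0^t\frac{\xi}{a}\,(d\Pi-\lambda\,d\tau).
\end{equation}
The integrands are deterministic. Hence \cite{App} $V$ is centered, has independent increments, and satisfies $\E V(t)^2=\int_0^tq/a^2$ and $\E e^{\ii yV(t)}=e^{\Lambda(t,y)}$, where
\[
\Lambda(t,y)=\int_0^t\Psi\Big(\tau,\frac{y}{a(\tau)}\Big)d\tau,\qquad
\Psi(t,y)=-\tfrac12\sigma^2(t)y^2+\lambda\big(e^{\ii y\xi(t)}-1-\ii y\xi(t)\big).
\]
We also use Doob's inequality: $\E\sup_t|S_t|^p\le(\frac p{p-1})^p\sup_t\E|S_t|^p$ for $p>1$ and a right-continuous martingale $S$. It applies equally to reversed martingales, such as the successive averages of an integrable i.i.d.\ sequence.

\subsection{Measurement scheme}
Let $(X_i)_{i\ge1}$ be independent copies of $X$, and let $(U_{ij})_{i,j\ge1}$ be i.i.d.\ centered errors independent of the paths. We observe the times $T_{ij}$ and
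\[
Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i\le n,\quad j\le r.
\]
The sequence $r=r(n)\ge2$ is arbitrary, and the times may be redrawn for each $n$.

\medskip\noindent\textbf{(A3)} The times $T_{i1}<\dots<T_{ir}$ are the ordered values of $r$ independent draws from a density $f$ on $[0,1]$ with $c\le f\le C$. They are independent across $i$, and independent of the paths and errors.

\smallskip\noindent\textbf{(A4)} $\E|X(0)|^\alpha+\E|U_{11}|^\alpha<\infty$ for some $\alpha>2$.

\medskip\noindent These are the model assumptions of \cite{JDP}. The kernel is not specified in the statements there, and the proofs use a product kernel. We do the same, under the following condition.

\medskip\noindent\textbf{(A5)} $K:\R\to[0,\infty)$ is bounded away from zero near $0$. For $0\le j\le2d+1$, the function $u^jK(u)$ is integrable and of bounded variation.

\medskip\noindent The uniform, Epanechnikov, Gaussian and two-sided exponential kernels all qualify. For $u\in\R^2$ we write $K(u)=K(u_1)K(u_2)$.

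\section{Deterministic Relations for Parameter Identification}

Let $\Delta_1=[0,1]$ and $\Delta_2=\{(s,t):0\le s\le t\le1\}$. Set $m(t)=\E X(t)$, $G(s,t)=\E X(s)X(t)$ on $\Delta_2$, and $D(t)=G(t,t)$.

\begin{proposition}\label{mom}
We have $m=m(0)a\in C^{d+1}(\Delta_1)$ and $G\in C^{d+1}(\Delta_2)$. Moreover $m'=\mu m$ and, for $t\le\tau\le1$,
\begin{equation}\label{idq}
q(t)=(\partial_1G+\partial_2G)(t,t)-2\mu(t)D(t)=e^{-\int_t^\tau\mu}\,\partial_1G(t,\tau)-\mu(t)D(t).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{sol}, $m=m(0)a$ and $G(s,t)=a(s)a(t)\big(\E X(0)^2+\int_0^sq/a^2\big)$. These functions are $C^{d+1}$. Differentiation gives $\partial_1G(s,t)=\frac{a(t)}{a(s)}\big(\mu(s)D(s)+q(s)\big)$ and $\partial_2G(s,t)=\mu(t)G(s,t)$.
\end{proof}

Thus $m$ and $G$ depend on $(\sigma,\xi)$ only through $q$. To separate the two coefficients, define for $\omega>0$ and $(s,t)\in\Delta_2$
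\[
F_\omega(s,t)=\E\cos\big(\omega[X(t)+U_{12}-X(s)-U_{11}]\big),\qquad c_\omega=|\E e^{\ii\omega U_{11}}|^2 .
\]
Define $\kappa:[0,\infty)\to[0,\infty)$ by $\kappa(x^4)=\cos x-1+x^2/2$. Its derivative $\kappa'(x^4)=(x-\sin x)/(4x^3)$ is continuous and positive, with value $1/24$ at $0$. Since $\kappa$ is unbounded, it is a bijection whose inverse is Lipschitz on bounded sets.

\begin{proposition}\label{cosine}
If $\E|X(0)|^{d+1}<\infty$, then $F_\omega\in C^{d+1}(\Delta_2)$, $F_\omega(0,0)=c_\omega$, and
\begin{equation}\label{idxi}
\partial_2F_\omega(t,t)=c_\omega b_\omega(t),\qquad b_\omega:=\lambda\kappa(\omega^4\xi^4)-\tfrac12\omega^2q.
\end{equation}
\end{proposition}

\begin{proof}
Write $X(t)-X(s)=(a(t)-a(s))(X(0)+V(s))+a(t)(V(t)-V(s))$. With $y=\omega(a(t)-a(s))$, independence gives
\[
F_\omega(s,t)=c_\omega\operatorname{Re}\Big[\E e^{\ii yX(0)}\cdot\exp\big\{\Lambda(s,y)+\Lambda(t,\omega a(t))-\Lambda(s,\omega a(t))\big\}\Big].
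\]
The characteristic function of $X(0)$ is $C^{d+1}$. So is $\Lambda$, because its integrand and all $y$-derivatives of that integrand are $C^d$. Since $\partial_y\Lambda(s,0)=0$, the $t$-derivative of the bracket at $s=t$ is $\ii\omega m'(t)+\Psi(t,\omega)$. Its real part is $b_\omega(t)$.
\end{proof}

\section{Estimation of Drift, Diffusion, and Jump Coefficients}

All our fits are instances of one construction. Let $k\in\{1,2\}$, and let $\avg_J$ be the average over the increasing $k$-tuples $J$ in $\{1,\dots,r\}$. Write $T_{iJ}=(T_{ij})_{j\in J}\in\Delta_k$ and $Y_{iJ}=(Y_{ij})_{j\in J}$. Given a Borel function $z:\R^k\to\R$, put
\[
Z_{iJ}=z(Y_{iJ}),\qquad g(x)=\E z\big((X(x_j)+U_{1j})_{j\le k}\big),\qquad
P_n[\Phi(T,Z)]=\frac1n\sum_{i\le n}\avg_J\Phi(T_{iJ},Z_{iJ}).
\]
Let $\psi(u)$ be the vector of monomials of degree at most $d$ in $u\in\R^k$. For $x\in\Delta_k$, let $\wh\beta(x)$ minimize
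\[
P_n\big[K(u)\,(Z-\psi(u)^\top\beta)^2\big],\qquad u=(T-x)/h.
\]
Define $\wh g(x)$ to be the constant coefficient of the fitted polynomial, and $h\,\wh{\partial_jg}(x)$ to be the coefficient of $u_j$. We use three cases:
\[
\begin{array}{c|c|c|c}
g&k&z(y)&h\\\hline
m&1&y_1&h_m\\
G&2&y_1y_2&h_G\\
F_\omega&2&\cos(\omega(y_2-y_1))&h_G
\end{array}
\]
Any estimator that is undefined is set to zero. The proofs show that, almost surely, this happens for only finitely many $n$.

\subsection{The estimators}
Put $\wh\mu=\wh{\partial m}/\wh m$ and $\wh D(t)=\wh G(t,t)$. The diagonal and triangular estimators of $q$ are
\begin{align*}
\wh q_D(t)&=(\wh{\partial_1G}+\wh{\partial_2G})(t,t)-2\wh\mu(t)\wh D(t),\\
\wh q_T(t)&=\frac1{1-t}\int_t^1e^{-\int_t^\tau\wh\mu}\;\wh{\partial_1G}(t,\tau)\,d\tau-\wh\mu(t)\wh D(t).
\end{align*}
At $t=1$ the average means the value of the integrand. The term $-\wh\mu\wh D$ is missing from \cite[Section~4.1]{JDP}, but is present in the proof of Theorem~5.3 there. With it restored, the defining equations of \cite{JDP} read
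\begin{equation}\label{sig}
\wh\sigma_D^2=\wh q_D-\lambda\wh\xi^2,\qquad \wh\sigma_T^2=\wh q_T-\lambda\wh\xi^2 .
\end{equation}
They leave $\wh\xi^2$ free, and we choose it using \eqref{idxi}. Let $\wh\omega$ be the largest $\omega\in\{1,\frac12,\frac13,\dots\}$ with $\wh F_\omega(0,0)>\frac12$. Define $\wh\xi(t)\ge0$ by
\begin{equation}\label{xihat}
\lambda\kappa\big(\wh\omega^4\,\wh\xi^4(t)\big)=\Bigg(\frac{\wh{\partial_2F}_{\wh\omega}(t,t)}{\wh F_{\wh\omega}(0,0)}+\tfrac12\wh\omega^2\,\wh q_T(t)\Bigg)_+ .
\end{equation}

\section{Main Results: Consistency and Convergence Rates}

Assume (A1)--(A5) from now on. Call a bandwidth sequence $h$ \emph{$k$-admissible} if
\begin{equation}\label{bw}
h\to0\qquad\text{and}\qquad n^{2k/\alpha}\,\ell=O(h^k).
\end{equation}
We begin with the envelope.

\begin{lemma}\label{env}
The i.i.d.\ variables
\[
M_i=1+\|X_i\|+\sup_{N\ge1}\Big(\frac1N\sum_{j\le N}U_{ij}^2\Big)^{1/2}
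\]
satisfy $\E M_1^\alpha<\infty$. Almost surely, $\max_{i\le n}M_i\le n^{1/\alpha}$ for all large $n$.
\end{lemma}

\begin{proof}
In \eqref{sol}, the supremum of the Gaussian integral has all moments by Doob's inequality. The Poisson integral is bounded by $C(\Pi(1)+1)$. Hence $\E\|X\|^\alpha<\infty$. For the last term of $M_i$, apply Doob's inequality with $p=\alpha/2$ to the averages. Finally, $\sum_i\PP(M_i^\alpha>i)<\infty$, so almost surely $M_i\le i^{1/\alpha}$ for all but finitely many $i$.
\end{proof}

\begin{theorem}\label{smooth}
Let $k\in\{1,2\}$, let $\alpha>2k$, and let $h$ be $k$-admissible. Suppose that $|z(y)|\le\prod_{j\le k}(1+|y_j|)$ and $g\in C^{d+1}(\Delta_k)$. Then, almost surely,
\[
\sup_{\Delta_k}\Big(|\wh g-g|+h\sum_{j\le k}|\wh{\partial_jg}-\partial_jg|\Big)
=O\Big(\ell^{1/2}\Big(1+\frac1{rh}\Big)^{k/2}+h^{d+1}\Big).
\]
\end{theorem}

\begin{proof}
See Section~\ref{proof}.
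\end{proof}

The bound is $O(\mathcal B_n)$ for $m$, and $O(\mathcal Q_n)$ for $G$ and $F_\omega$. In particular it contains all four estimates of \cite[Theorem~5.2]{JDP}.

The main theorem of \cite{JDP} involves a set on which $|m|$ is bounded away from zero. As noted in \cite{MSP}, a nonempty such set exists exactly when $m(0)\ne0$, and then $[0,1]$ is one.

\begin{theorem}\label{main}
Let $m(0)\neq0$ and let $h_m$ be $1$-admissible. The following bounds hold almost surely.
\begin{itemize}
\item[(i)] $\|\wh\mu-\mu\|=O(\mathcal B_n/h_m)$.
\item[(ii)] Suppose also that $\alpha>4$, that $h_G$ is $2$-admissible, and that $\mathcal R_n\to0$. For $\wh\sigma^2$ equal to either $\wh\sigma_D^2$ or $\wh\sigma_T^2$,
\[
\big\|(\wh\sigma^2+\lambda\wh\xi^2)-(\sigma^2+\lambda\xi^2)\big\|=O(\mathcal R_n).
\]
\item[(iii)] Under the hypotheses of \textup{(ii)}, let $\E|X(0)|^{d+1}<\infty$, which is automatic for $d\le3$. Then $\|\wh\xi^4-\xi^4\|=O(\mathcal R_n)$. On every compact $A\subset[0,1]$ containing no zero of $\xi$,
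\[
\sup_A|\wh\sigma^2-\sigma^2|+\sup_A|\wh\xi^2-\xi^2|=O(\mathcal R_n).
\]
On all of $[0,1]$, and for every $\xi$, both errors are $O(\mathcal R_n^{1/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Proof of (i).} Admissibility gives $\mathcal B_n\to0$. By Proposition~\ref{mom} and Theorem~\ref{smooth}, $|\wh m|$ is eventually bounded away from zero on $[0,1]$. The claim follows from
\[
\wh\mu-\mu=\frac{(\wh{\partial m}-m')-\mu(\wh m-m)}{\wh m}.
\]

\textbf{Proof of (ii).} By (i) and Theorem~\ref{smooth}, the functions $\wh\mu,\wh G,\wh{\partial_1G},\wh{\partial_2G}$ are uniformly within $O(\mathcal R_n)=o(1)$ of their bounded targets. Products and the exponential are Lipschitz on bounded sets, and averaging does not increase a uniform error. So \eqref{idq} gives $\|\wh q_D-q\|+\|\wh q_T-q\|=O(\mathcal R_n)$. By \eqref{sig}, this is the claim.

\textbf{Proof of (iii).} Since $c_\omega\to1$ as $\omega\to0$, there is an integer $j$ with $c_{1/j}>\frac12$. Apply Proposition~\ref{cosine} and Theorem~\ref{smooth} to the finitely many frequencies $1,\frac12,\dots,\frac1j$. Eventually $\wh\omega$ is one of them. For $\omega=\wh\omega$ we have $\wh F_\omega(0,0)>\frac12$, so uniformly in $t$
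\[
\Bigg|\frac{\wh{\partial_2F}_\omega(t,t)}{\wh F_\omega(0,0)}-b_\omega(t)\Bigg|
\le2\big|\wh{\partial_2F}_\omega(t,t)-c_\omega b_\omega(t)\big|+2|b_\omega(t)|\,\big|\wh F_\omega(0,0)-c_\omega\big|=O(\mathcal R_n).
\]
Together with (ii), this puts the right side of \eqref{xihat} within $O(\mathcal R_n)$ of $\lambda\kappa(\wh\omega^4\xi^4(t))$. Inverting $\kappa$ gives $\|\wh\xi^4-\xi^4\|=O(\mathcal R_n)$. The bounds for $\wh\xi^2$ follow from
\[
|\wh\xi^2-\xi^2|\cdot\max\big(\xi^2,\,|\wh\xi^2-\xi^2|\big)\le|\wh\xi^4-\xi^4|,
\]
and (ii) transfers them to $\wh\sigma^2$.
\end{proof}

\begin{remark}[Discussion of rates]
Part (ii) holds for every solution of \eqref{sig}. If one of $\sigma^2,\xi^2$ is known, it therefore gives the rate $\mathcal R_n$ for the other on $[0,1]$, with no further hypothesis. For bounded $r$ and $h=n^{-b}$, condition \eqref{bw} allows the same exponents as conditions (C5)--(C6) of \cite{LH}. When $r$ grows like a power of $n$ it allows more, although we do not claim that it is sharp in that case; compare \cite{ZWY}.
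\end{remark}

\section{Proof of Theorem~\ref{smooth}}\label{proof}

Given the times, $Z_{iJ}$ has mean $g(T_{iJ})$, and its second moment is at most $\sup_t\E(1+|X(t)+U_{11}|)^{2k}\le C$. Averaging over $J$ is the same as averaging over the $k$-subsets of the unordered draws. Hence, for bounded Borel $\Phi$,
\begin{equation}\label{mean}
\E P_n[Z\,\Phi(T)]=\int_{\Delta_k}\Phi\,g\,f_k\,dx,\qquad f_k(x)=k!\prod_{j\le k}f(x_j)\in[c,C].
\end{equation}
Set
\[
w=h+1/r,\qquad v=(hw)^k,\qquad \delta=(\ell v)^{1/2}.
\]
The bound to be proved is $O(\delta/h^k+h^{d+1})$. The following lemma does not use the smoothness of $g$.

\begin{lemma}\label{conc}
Let $\phi(u)=\prod_{j\le k}\phi_j(u_j)$, where each $\phi_j$ is integrable and of bounded variation. Put $S(x)=P_n[Z\phi((T-x)/h)]$. Then $\sup_{x\in\Delta_k}|S(x)-\E S(x)|=O(\delta)$ almost surely.
\end{lemma}

\begin{proof}
By treating $z_+$ and $z_-$ separately, we may assume $z\ge0$. Put $\theta=(\ell/v)^{1/2}$. Then $\theta^2v=\theta\delta=\ell$, and \eqref{bw} says that $\theta\,n^{k/\alpha}w^{k/2}\le C$.

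\smallskip\noindent\textbf{Step 1. One path and one box.}
Fix a box $B=\prod_{j\le k}I_j$, where the $I_j$ are intervals of length at most $2h$, and drop the index $i$. Let $N$ be the number of observation times in $\bigcup_jI_j$. Put
\[
\zeta=\avg_JZ_J\ind_B(T_J),\qquad \zeta'=\zeta\,\ind\{M\le n^{1/\alpha}\},\qquad
\gamma=\avg_J\ind_B(T_J),\qquad \rho=\frac N{rw}.
\]
Then $\gamma\le\binom Nk/\binom rk\le(w\rho)^k$. By Cauchy--Schwarz,
\[
\zeta^2\le\gamma\cdot\avg_JZ_J^2\ind_B(T_J).
\]
We use this twice. First, it gives $\E[\zeta^2\mid T_1,\dots,T_r]\le C\gamma^2$. Second,
\[
\avg_JZ_J^2\le2\Big(\frac1r\sum_{j\le r}(1+|Y_j|)^2\Big)^k\le2M^{2k},
\]
so $\theta\zeta'\le2\theta\,n^{k/\alpha}(w\rho)^{k/2}\le C(1+\rho)$, because $k\le2$. Since $\rho$ depends only on the times, we obtain
\begin{equation}\label{key}
\E\big[\zeta^2e^{\theta\zeta'}\big]\le C\,\E\big[\gamma^2e^{C\rho}\big]\le Cw^k\,\E\big[\gamma e^{C\rho}\big]\le Cw^kh^k=Cv.
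\end{equation}
To check the last inequality, write $\gamma$ as an average over the $k$-subsets of the unordered draws. A given subset, once ordered, lies in $B$ with probability at most $Ch^k$. Conditionally on that subset, $N$ is at most $k$ plus a binomial variable with $r-k$ trials and success probability $p\le Ch$. Put $s=C/(rw)$, which is bounded because $rw\ge1$. The conditional expectation of $e^{C\rho}=e^{sN}$ is then at most $\exp\{sk+rp(e^s-1)\}$. This is bounded, since $rps\le Ch/w\le C$.

\smallskip\noindent\textbf{Step 2. All paths and all boxes.}
From $e^y\le1+y+y^2e^{|y|}$ and \eqref{key} we get $\E e^{\pm\theta(\zeta'-\E\zeta')}\le e^{C\theta^2v}=e^{C\ell}$. By independence of the paths and Markov's inequality,
\[
\PP\Big(\Big|\frac1n\sum_{i\le n}\zeta_i'-\E\zeta'\Big|>L\delta\Big)\le2e^{(C-L)n\ell}=2n^{-10}\qquad\text{for }L=C+10.
\]
There are $O(n^8)$ closed boxes in $[0,1]^k$ with vertices in $n^{-2}\mathbb Z^k$. By Borel--Cantelli, almost surely for large $n$, the deviation is at most $L\delta$ for all such boxes with sides at most $2h$.

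We now remove the truncation. By Lemma~\ref{env}, eventually $\zeta_i'=\zeta_i$ for all $i\le n$ and all boxes. Also, by \eqref{key},
\[
\E(\zeta-\zeta')\le\big(\E\zeta^2\cdot\PP(M^\alpha>n)\big)^{1/2}\le C(v/n)^{1/2}\le C\delta .
\]
Thus, almost surely and uniformly over these grid boxes,
\begin{equation}\label{box}
P_n[Z\ind_B(T)]-\E P_n[Z\ind_B(T)]=O(\delta).
\end{equation}

By \eqref{bw} we have $h^k\ge c/n$, so $n^{-2}=o(h)$ and $n^{-2}=O(\delta)$. Any box in $[0,1]^k$ with sides at most $h$, closed or not, therefore lies between two such grid boxes whose volumes differ by $O(n^{-2})$. The inner one may be empty. By \eqref{mean}, the two expectations differ by $O(n^{-2})$. Since $Z\ge0$, \eqref{box} holds uniformly over all boxes with sides at most $h$.

\smallskip\noindent\textbf{Step 3. From boxes to $\phi$.}
On each interval $[l,l+1)$, $l\in\mathbb Z$, write $\phi_j$ as a difference of two nonnegative nondecreasing functions, whose suprema add up to at most $|\phi_j(l)|+\operatorname{TV}_{[l,l+1]}(\phi_j)$. Each of the two is the integral of the indicators of its upper level sets, and these sets are intervals. So $\phi_j$ is a signed mixture of indicators of intervals of length at most $1$, with total mass at most $\int|\phi_j|+2\operatorname{TV}(\phi_j)$. Consequently $\phi((\cdot-x)/h)$ is a signed mixture of indicators of boxes with sides at most $h$, with total mass at most $C$. Integrating \eqref{box} proves the lemma.
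\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
With $u=(T-x)/h$, let $\Gamma(x)=h^{-k}P_n[K(u)\psi(u)\psi(u)^\top]$. Choose $\varepsilon\in(0,1]$ with $K\ge c$ on $[-\varepsilon,\varepsilon]^k$. The set $\Delta_k-x$ is convex and contains $0$, so $\varepsilon(\Delta_k-x)\subset(\Delta_k-x)/h$ for $h\le1$. By \eqref{mean} with $z=1$, in the order of symmetric matrices,
\[
\E\Gamma(x)=\int_{(\Delta_k-x)/h}K(u)\psi(u)\psi(u)^\top f_k(x+hu)\,du\ \succeq\ c\int_{\varepsilon(\Delta_k-x)}\psi(u)\psi(u)^\top du .
\]
The last matrix is positive definite, because a nonzero polynomial cannot vanish on an open set. It is continuous in $x$ and does not depend on $n$, so its least eigenvalue is bounded below on $\Delta_k$. Lemma~\ref{conc} with $z=1$ gives $\Gamma-\E\Gamma=O(\delta/h^k)$ uniformly, and this tends to $0$ by \eqref{bw}. Hence, almost surely, $\Gamma(x)^{-1}$ exists and is uniformly bounded for large $n$.

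Let $\psi(u)^\top\beta(x)$ be the Taylor polynomial of degree $d$ of $u\mapsto g(x+hu)$ at $0$. The vector $\beta(x)$ is bounded, and the normal equations give
\[
\Gamma(x)\big(\wh\beta(x)-\beta(x)\big)=h^{-k}P_n[K(u)\psi(u)Z]-\Gamma(x)\beta(x).
\]
By Lemma~\ref{conc}, the right side is uniformly within $O(\delta/h^k)$ of its expectation. By \eqref{mean}, that expectation is
\[
\int_{(\Delta_k-x)/h}K(u)\psi(u)\big[g(x+hu)-\psi(u)^\top\beta(x)\big]f_k(x+hu)\,du .
\]
Taylor's theorem on the convex set $\Delta_k$ bounds the bracket by $C|hu|^{d+1}$, so the integral is $O(h^{d+1})$ by (A5). Therefore $\wh\beta-\beta=O(\delta/h^k+h^{d+1})$ uniformly on $\Delta_k$. The constant and linear coefficients of $\beta(x)$ are $g(x)$ and $h\,\partial_jg(x)$, which completes the proof.
\end{proof}

\section{Supplement: Two Counterexamples}

In both examples $r=2$, $f=1$, $\lambda=1$, $\mu=0$ and $X(0)=1$. The first shows that the drift rate needs a bandwidth condition, and that \eqref{bw} identifies the critical exponent in this case.

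\begin{proposition}\label{ex1}
Let $\sigma=\xi=0$, $d=1$, $K=\ind_{[-1,1]}$ and $h_m=n^{-b}$. Let the errors be symmetric with $\PP(|U_{11}|>y)=y^{-4}$ for $y\ge1$. Then the almost sure bound $\|\wh\mu-\mu\|=O(\mathcal B_n/h_m)$ holds for $0<b<\frac12$ and fails for $\frac12<b<\frac34$.
\end{proposition}

\begin{proof}
For $b<\frac12$, apply Theorem~\ref{main}(i) with $\alpha<4$ close to $4$.

Now let $\frac12<b<\frac34$ and write $h=h_m$. Up to order, the data are $2n$ i.i.d.\ pairs $(T,1+U)$. Let $(T^*,U^*)$ have the largest $|U|$. Then $n^{-1/4}|U^*|$ converges in law to a positive finite variable. Put $x=T^*+h/2$, which lies in $[h,1-h]$ with probability tending to one.

The window at $x$ contains $(4+o_P(1))nh$ other times, uniformly distributed. Given $U^*$, their errors are independent and symmetric with bounded variance. They therefore contribute $O_P((nh)^{-1/2})$ to both $\wh m(x)-1$ and $h\,\wh{\partial m}(x)$. The error $U^*$ sits at $u=-\frac12$, and it contributes
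\[
(1+o_P(1))\frac{U^*}{4nh}\qquad\text{and}\qquad-\Big(\frac32+o_P(1)\Big)\frac{U^*}{4nh}
\]
respectively. So $\wh m(x)\to1$ in probability, and $h|\wh\mu(x)|$ has exact order $n^{b-3/4}$ in probability. This exceeds $\mathcal B_n\asymp(n^{b-1}\log n)^{1/2}$ by a power of $n$.
\end{proof}

The second example combines the resemblance between small jumps and Brownian noise (compare \cite{JR}) with the method of individual lower bounds \cite[Chapter~3]{GKKW}. We use the inequalities $2\,d_{\mathrm{TV}}^2\le\mathrm{KL}\le\chi^2$ between divergences \cite[Section~2.4]{Tsy}.

\begin{proposition}\label{ex2}
Let the errors be standard logistic. For every sequence of estimators $\tilde\xi_n^2$ there are $\sigma,\xi\in C^\infty([0,1])$ with $\sigma^2+\xi^2=1$ such that $n^{1/3}\sup_{[0,1/2]}|\tilde\xi_n^2-\xi^2|$ does not tend to $0$ in probability. The same holds for estimators of $\sigma^2$.
\end{proposition}

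Here all moments are finite. For $d\ge5$, the admissible bandwidths $h_m=h_G=\ell^{1/(2d+4)}$ give $\mathcal R_n\asymp\ell^{d/(2d+4)}=o(n^{-1/3})$. So parts (ii) and (iii) of \cite[Theorem~5.3]{JDP} fail however the estimators are defined.

\begin{proof}
Take a smooth $\varphi:\R\to[0,1]$ supported in $(\frac12,1)$ with $\varphi(\frac34)=1$. For $l\ge1$ put $\varphi_l(t)=\varphi(2^lt)$ and $\varepsilon_l=2^{-l^2}$. For a binary sequence $e=(e_l)$, let $\xi=\sum_le_l\varepsilon_l\varphi_l$ and $\sigma=(1-\xi^2)^{1/2}$. Both functions are smooth.

Fix $l$, all bits other than $e_l$, and the two times $T_1,T_2$ of one path. The observed pair has the law of an independent sum $H+U+\varepsilon_lV_{e_l}$. Here $U$ is the pair of errors, the law of $H$ does not depend on $e_l$, and
\[
V_0=\Big(\int_0^{T_j}\varphi_l\,dW\Big)_{j=1,2},\qquad V_1=\Big(\int_0^{T_j}\varphi_l\,(d\Pi-dt)\Big)_{j=1,2}.
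\]
These two vectors are centered and have the same covariance. With $|\cdot|$ the sum of the absolute coordinates, they satisfy $\E\exp(2|V_j|)\le C$.

The density $p$ of $U$ satisfies $p(y+y')\le\exp(|y'|)\,p(y)$, and its third derivatives are bounded in absolute value by $Cp$. Let $p_j(y)=\E p(y-\varepsilon_lV_j)$. Then $p_0\ge cp$. In a Taylor expansion of $p_1-p_0$ the terms of order at most two cancel, so $|p_1-p_0|\le C\varepsilon_l^3p$. Hence
\[
\mathrm{KL}(p_1,p_0)\le\int\frac{(p_1-p_0)^2}{p_0}\le C\varepsilon_l^6 .
\]
Adding $H$ cannot increase the divergence, so for $n$ paths and their times it is at most $Cn\varepsilon_l^6$. For $n_l=\lfloor c\,\varepsilon_l^{-6}\rfloor$ with $c$ small, the two laws are at total variation distance at most $\frac12$.

Now draw the bits independently and fairly. Every guess of $e_l$ from $n_l$ paths is then wrong with probability at least $\frac14$. Consider the guess $\ind\{\tilde\xi^2_{n_l}(\frac34\,2^{-l})>\varepsilon_l^2/2\}$. If the proposition failed, its error probability would tend to $0$ for every fixed $e$, because $\varepsilon_l^2\asymp n_l^{-1/3}$. Dominated convergence gives a contradiction. For estimators of $\sigma^2$, apply the result to $1-\tilde\sigma_n^2$.
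\end{proof}

\end{document}
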